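# Well-Posedness for Set Optimization Problems Beyond Locally Compact Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized well-posedness of set optimization problems with a nonempty solution set, for the lower, upper and set less relations. For suitably semicontinuous compact-valued maps, Vui, Anh and Wangkeeree derived it from local compactness of the space, compactness of the solution set and connectedness of the level sets. We replace local compactness by a weaker covering property (R). On metric spaces with this property we obtain a necessary and sufficient criterion for arbitrary objective maps, and we show that the criterion fails on every other metric space. Among locally connected metric spaces, (R) holds exactly when the original theorem remains true without local compactness. Among complete length spaces, (R) is equivalent to local compactness. For cone-semicontinuous maps with cone-closed values on any complete metric space, we give a second criterion, in which a local Palais–Smale condition takes the place of (R).

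**Keywords** Set order relation · Set optimization problem · Well-posedness · Connected level set · Rim-compact space · Palais–Smale condition

**Mathematics Subject Classification (2020)** 49K40 · 49J53 · 54C60 · 54D45

## 1 Introduction

A minimization problem is well-posed in the sense of Tikhonov [18] if all its minimizing sequences converge to a unique solution. When there are several solutions, one asks instead that each minimizing sequence have a subsequence converging to a solution. This is generalized well-posedness [9]. It forces the solution set to be compact. The converse holds for lower semicontinuous quasiconvex functions in finite dimensions, where it comes from local compactness and connectedness of the sublevel sets. See [1, 9] for scalar results of this kind and [4] for vector problems.

In set optimization, the values of a set-valued objective are compared by set order relations [13, 14]. Well-posedness in this setting was introduced by Zhang, Li and Teo [20] and developed in [3, 5, 8, 17]. More recent work treats parametric problems with improvement sets [15] and approximate weak solutions on compact constraint sets [12]. Ha [11] used a slope for set-valued maps to obtain error bounds and, under a Palais–Smale condition, existence of weak solutions.

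The result closest to ours is due to Vui, Anh and Wangkeeree [19, Theorem 4], and is recalled below as Theorem A. It gives generalized well-posedness for three set order relations on a possibly noncompact constraint set. It assumes a locally compact space, a compact solution set, connected level sets, and a semicontinuous objective with compact values. These conditions are only sufficient. The same authors prove a second theorem for compact constraint sets [19, Theorem 3] and show that neither theorem contains the other.

Our aim is to turn Theorem A into a characterization and to determine the spaces on which it holds. To this end we introduce a covering property (R) of the constraint set, and a condition on the problem, called linkedness, which is weaker than connectedness of the level sets. For problems with a nonempty solution set we prove the following.

- On a space with (R), generalized well-posedness is equivalent to compactness of the solution set, linkedness and a closure condition (Theorem 1). The closure condition can be omitted for cone-semicontinuous maps with cone-closed, possibly unbounded, values. This contains both Theorems 3 and 4 of [19].
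- For such maps on any complete metric space, generalized well-posedness is equivalent to compactness of the solution set, linkedness and a Palais–Smale condition near the solution set (Theorem 2).
- The criterion of Theorem 1 is valid on a metric space if and only if the space has (R) (Theorem 3).
- On a locally connected metric space, Theorem A remains true without local compactness if and only if the space has (R) (Theorem 4).
- A complete length space has (R) if and only if it is locally compact (Theorem 5). In general, a space with (R) may be nowhere locally compact.

We are not aware of an earlier description of these spaces, even for scalar problems.

Section 2 fixes the notation and collects the facts on approximate solutions that we need. Section 3 contains the two criteria and an application in Hilbert spaces. Section 4 proves the three converse theorems.

## 2 Preliminaries

Let $(M,d)$ be a nonempty metric space, the constraint set. Closures, interiors and boundaries of its subsets are taken in $M$. We write $\operatorname{bd}A$ for the boundary of $A$ and put $N(A,r):=\{x\in M\mid d(x,A)<r\}$. Let $Y\ne\{0\}$ be a real Hausdorff topological vector space, let $K\subset Y$ be a closed convex pointed cone with nonempty interior, and fix $e\in\operatorname{int}K$. For nonempty $A,B\subset Y$,

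$$A\le^l B\iff B\subset A+K,\qquad A\le^u B\iff A\subset B-K,$$

and $A\le^s B$ means that both relations hold. For $\alpha\in\{l,u,s\}$, the relation $\le^\alpha$ is a translation invariant preorder, and $A\le^\alpha A+te$ for $t\ge0$.

Given $F:M\rightrightarrows Y$ with nonempty values, consider

$$(\mathrm P_\alpha)\qquad \alpha\text{-Min }F(x)\quad\text{subject to }x\in M.$$

A point $z\in M$ is a solution if $x\in M$ and $F(x)\le^\alpha F(z)$ imply $F(z)\le^\alpha F(x)$. We denote the solution set by $S$. As in [19], **all problems are assumed to satisfy $S\neq\emptyset$**. For $\varepsilon\ge0$, the level sets and the approximate solution set are

$$L(z,\varepsilon):=\{x\in M\mid F(x)\le^\alpha F(z)+\varepsilon e\},\qquad S(\varepsilon):=\bigcup_{z\in S}L(z,\varepsilon).$$

The sets $S(\varepsilon)$ increase with $\varepsilon$, and $S(0)=S$ by transitivity.

**Definition 1** [19, 20] A sequence $\{x_n\}$ is a *generalized minimizing sequence* if $x_n\in S(\varepsilon_n)$ for some nonnegative $\varepsilon_n\to0$. Problem $(\mathrm P_\alpha)$ is *generalized well-posed* if every such sequence has a subsequence converging to a point of $S$.

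We shall refer to the following condition.

(CL) There is $\delta>0$ such that $L(z,\varepsilon)$ is connected for all $z\in S$ and $\varepsilon\in(0,\delta)$.

**Theorem A** [19, Theorem 4] *Let $M$ be a closed subset of a locally compact metric space. Suppose that $S$ is compact, $F$ is compact-valued and* (CL) *holds. Then $(\mathrm P_\alpha)$ is generalized well-posed in each of the following cases:*

(a) *$\alpha=u$, and $F$ is lower semicontinuous on $M$ and upper semicontinuous at the points of $S$;*

(b) *$\alpha=l$, and $F$ is upper semicontinuous on $M$ and lower semicontinuous at the points of $S$;*

(c) *$\alpha=s$, and $F$ is continuous on $M$.*

The next lemma restates [19, Theorem 6].

**Lemma 1** *Problem $(\mathrm P_\alpha)$ is generalized well-posed if and only if $S$ is compact and every open set $W\supset S$ contains $S(\varepsilon)$ for some $\varepsilon>0$.*

*Proof* Suppose that the problem is generalized well-posed. Every sequence in $S$ is a generalized minimizing sequence, so $S$ is compact. Points $x_n\in S(1/n)\setminus W$, $n\in\mathbb N$, would form a generalized minimizing sequence without a cluster point in $S$. Conversely, the second condition gives $d(x_n,S)\to0$ for every generalized minimizing sequence, and compactness of $S$ provides the subsequence. □

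We use weak forms of cone-semicontinuity.

**Definition 2** Let $D\subset M$ and $\sigma\in\{1,-1\}$. The map $F$ is

(a) *$\sigma K$-usc on $D$* if, for all $x\in D$ and $\eta>0$, we have $F(x')\subset F(x)-\sigma\eta e+\sigma K$ for all $x'\in D$ near $x$;

(b) *$\sigma K$-lsc on $D$* if, for all $x\in D$, $y\in F(x)$ and $\eta>0$, we have $y+\sigma\eta e\in F(x')+\sigma K$ for all $x'\in D$ near $x$.

These notions involve only the restriction of $F$ to $D$. Consider the following hypotheses.

$(\mathrm H_l)$ $F$ is $K$-usc on $M$ and $K$-lsc on $S$, and $F(x)+K$ is closed for all $x\in M$.

$(\mathrm H_u)$ $F$ is $(-K)$-lsc on $M$ and $(-K)$-usc on $S$, and $F(z)-K$ is closed for all $z\in S$.

$(\mathrm H_s)$ Both sets of conditions hold, with $S$ the solution set of $(\mathrm P_s)$.

*Remark 1* Ordinary upper semicontinuity, applied to the open set $F(x)-\sigma\eta e+\sigma\operatorname{int}K$, gives (a). Ordinary lower semicontinuity, applied to $y+\sigma\eta e-\sigma\operatorname{int}K$, gives (b). The sum of a compact set and a closed set is closed. Hence the assumptions on $F$ in Theorem A imply $(\mathrm H_\alpha)$.

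**Lemma 2** *Suppose that $(\mathrm H_\alpha)$ holds and $S$ is compact. If $t_n\geq 0$, $x_n\in S(t_n)$, $x_n\to x$ and $t_n\to t$, then $x\in S(t)$. In particular, for every $t\geq 0$ the set $S(t)$ is closed and equals $\bigcap_{\varepsilon>t}S(\varepsilon)$.*

*Proof* Choose $z_n\in S$ with $F(x_n)\le^\alpha F(z_n)+t_ne$. We may assume that $z_n\to z\in S$. We show that $F(x)\le^\alpha F(z)+te$. Fix $\eta>0$, so that $t_n\le t+\eta$ for large $n$.

For the relation $\le^l$, let $y\in F(z)$. For large $n$,

$$y+(\eta+t_n)e\in F(z_n)+t_ne+K\subset F(x_n)+K\subset F(x)-\eta e+K.$$

Thus $y+(t+3\eta)e\in F(x)+K$. Letting $\eta\to0$ gives $y+te\in F(x)+K$.

For the relation $\le^u$, let $y\in F(x)$. For large $n$,

$$y-\eta e\in F(x_n)-K\subset F(z_n)+t_ne-K\subset F(z)+(t+2\eta)e-K.$$

Letting $\eta\to0$ gives $y\in F(z)+te-K$. For $\le^s$, both arguments apply with the same $z$. □

Scalar problems are special cases of $(\mathrm P_\alpha)$. If $f:M\to[0,\infty)$ has a zero, put $F_f(x):=\{f(x)e\}$. Since $te\in K$ exactly when $t\ge0$, for every $\alpha$ this objective satisfies

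$$S=f^{-1}(0),\qquad L(z,\varepsilon)=S(\varepsilon)=\{f\le\varepsilon\}\quad(z\in S).\tag{1}$$

If $f$ is continuous, then $F_f$ is continuous and compact-valued.

## 3 Necessary and Sufficient Conditions for Well-Posedness

Recall that a space is *rim-compact* if it has a base of open sets with compact boundaries. In the following weaker property, the open set may depend on the cover.

**Definition 3** The space $M$ has *property* (R) if, for every nonempty compact set $C$, every open set $W\supset C$ and every countable family of open sets with union $M\setminus C$, there is an open set $U$ with $C\subset U\subset W$ whose boundary is covered by finitely many members of the family.

Taking complements gives the form that we shall use. Whenever $T_1\supset T_2\supset\cdots$ are closed sets with nonempty compact intersection $C$, and $W\supset C$ is open, there are an index $n$ and an open set $U$ such that

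$$C\subset U\subset W,\qquad T_n\cap\operatorname{bd}U=\emptyset.\tag{2}$$

**Proposition 1** *Let $Z$ be a locally compact metric space and $Q$ a rim-compact metric space. Then every nonempty closed subset of $Z\times Q$ has* (R). *In particular, locally compact metric spaces and rim-compact metric spaces have* (R).

*Proof* Property (R) passes to closed subspaces, by intersecting $U$ in (2) with the subspace. It therefore suffices to treat $Z\times Q$. Let $T_n$, $C$ and $W$ be given. Note that every compact set disjoint from $C$ misses $T_n$ for large $n$.

Choose a compact set $V\subset Z$ whose interior contains the projection of $C$, and shrink $W$ so that $W\subset V\times Q$. Let $C'$ be the projection of $C$ to $Q$. Fix $n$ such that $T_n$ misses the compact set $(V\times C')\setminus W$. The projection $V\times Q\to Q$ is a closed map. Hence the image $D$ of $(T_n\cap(V\times Q))\setminus W$ is closed, and it is disjoint from $C'$.

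Cover $C'$ by finitely many open sets with compact boundaries whose closures miss $D$. Their union $O$ has compact boundary, and $T_n\cap(V\times\overline O)\subset W$. After enlarging $n$, the set $T_n$ also misses the compact set $V\times\operatorname{bd}O$. Put $U:=W\cap(Z\times O)$. Then $C\subset U\subset W$ and $\overline U\subset V\times\overline O$, so $T_n\cap\overline U\subset U$. This gives (2). □

*Example 1* The space $\mathbb R^2\setminus\mathbb Q^2$ is rim-compact, because all but countably many circles with a given center miss $\mathbb Q^2$. It therefore has (R). It is locally connected and nowhere locally compact. The mixed-integer space $\mathbb R^k\times\mathbb Z^{\mathbb N}$, with the product topology, is also nowhere locally compact. It has (R) because $\mathbb Z^{\mathbb N}$ has a base of sets with empty boundary.

We next weaken (CL).

**Definition 4** Problem $(\mathrm P_\alpha)$ is *linked* if there is $r>0$ with the following property. For every $\varepsilon>0$, every set $A$ that is open and closed in $S(\varepsilon)$ and satisfies $S\subset A\subset N(S,r)$ contains $S(\delta)$ for some $\delta>0$.

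**Proposition 2** *Each of the following conditions implies that $(\mathrm P_\alpha)$ is linked.*

(i) *For every $\varepsilon>0$ there is $\delta>0$ such that each point of $S(\delta)$ lies in a connected subset of $S(\varepsilon)$ that meets $S$.*

(ii) *Condition* (CL) *holds.*

(iii) *Every open set containing $S$ contains $S(\delta)$ for some $\delta>0$.*

*Proof* Let $A\supset S$ be open and closed in $S(\varepsilon)$. Then $A$ contains every connected subset of $S(\varepsilon)$ that meets $S$, which settles (i). Condition (ii) implies (i), since $z\in L(z,\delta)$. For (iii), write $A=U\cap S(\varepsilon)$ with $U$ open, and choose $\delta\in(0,\varepsilon]$ with $S(\delta)\subset U$. □

The next lemma extends the boundary-crossing argument used in the proof of Theorem A. That argument is classical for limits of connected sets; compare [16, Corollary 4.12].

**Lemma 3** *Let $S$ be compact and let $(\mathrm P_\alpha)$ be linked. Suppose that for every open $W\supset S$ there are $\varepsilon>0$ and an open set $U$ with $S\subset U\subset W$ and $S(\varepsilon)\cap\operatorname{bd}U=\emptyset$. Then $(\mathrm P_\alpha)$ is generalized well-posed.*

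*Proof* Let $r$ be as in Definition 4, and let $W\supset S$ be open. Apply the assumption to $W\cap N(S,r)$. The set $U\cap S(\varepsilon)$ is then open and closed in $S(\varepsilon)$, contains $S$ and lies in $N(S,r)$. Hence it contains some $S(\delta)$ with $\delta>0$. Thus $S(\delta)\subset W$, and Lemma 1 applies. □

Our first criterion makes no assumption on $F$.

**Theorem 1** *Suppose that $M$ has* (R). *Then $(\mathrm P_\alpha)$ is generalized well-posed if and only if the following conditions hold:*

(i) *$S$ is compact.*

(ii) *$(\mathrm P_\alpha)$ is linked.*

(iii) *$\bigcap_{\varepsilon>0}\overline{S(\varepsilon)}=S$.*

*If $(\mathrm H_\alpha)$ holds, then* (iii) *can be omitted.*

*Proof* Suppose that the problem is generalized well-posed. Lemma 1 and Proposition 2 (iii) give (i) and (ii). For each $r>0$, some $S(\varepsilon)$ with $\varepsilon>0$ lies in $N(S,r)$. Hence every point of the intersection in (iii) is at distance $0$ from $S$, which gives (iii).

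Conversely, assume (i)–(iii). Property (R), applied to $C=S$ and $T_n=\overline{S(1/n)}$, gives the remaining assumption of Lemma 3. The last assertion follows from Lemma 2. □

**Corollary 1** *If $M$ has* (R), *$S$ is compact, and $(\mathrm H_\alpha)$ and* (CL) *hold, then $(\mathrm P_\alpha)$ is generalized well-posed.*

*Proof* Combine Theorem 1 with Proposition 2 (ii). □

*Remark 2* By Proposition 1 and Remark 1, Corollary 1 contains all three cases of Theorem A. It also applies, for example, to $\alpha=l$, $M=\mathbb R^2\setminus\mathbb Q^2$ and $F(x)=\|x-p\|e+K$ with $p\in M$. Here neither local compactness nor compactness of the values is available.

Theorem 1 also contains [19, Theorem 3], where $M$ and $S$ are compact and $F$ is continuous and compact-valued. In that case, by Lemma 2, the sets $S(\varepsilon)$ are compact and decrease to $S$. Thus Proposition 2 (iii) applies.

The following example shows that condition (iii) cannot be omitted in general.

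*Example 2* Let $M=[-1,1]$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $e=(1,1)$, and

$$F(x)=\begin{cases}\{(0,0)\}&\text{if }x<0,\\ \{(0,-1)\}&\text{if }x=0,\\ \{(-x,x)\}&\text{if }x>0.\end{cases}$$

For every $\alpha$ we have $S=[0,1]$. Since $(-t,t)+\varepsilon e\in K$ for $0<t\le\varepsilon$, we have $S(\varepsilon)=M$ for all $\varepsilon>0$. Thus $S$ is compact and the problem is linked, but it is not generalized well-posed.

Here $F$ is compact-valued, and for $\varepsilon>0$ the set $S(\varepsilon)$ is closed with Kuratowski measure zero. Hence [19, Theorem 5 (ii)] needs an additional hypothesis. We do not use that statement.

On spaces without (R), some compactness has to come from the objective. We express it through an order version of the strong slope of [7]. A related slope, defined by scalarization, appears in [11].

**Definition 5** The *slope* $|\nabla F|(x)$ is the supremum of all $\lambda\ge0$ for which there are points $w_k\in M\setminus\{x\}$ with $w_k\to x$ and

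$$F(w_k)+\lambda\, d(w_k,x)\,e\le^\alpha F(x).$$

Here $\sup\emptyset:=0$. For $r>0$, condition $(\mathrm{PS}_r)$ holds if every generalized minimizing sequence with $|\nabla F|(x_n)\to0$ and $d(x_n,S)\to r$ has a convergent subsequence.

The next proof applies Ekeland's principle near a sphere, a standard device in critical point theory [6].

**Theorem 2** *Suppose that $M$ is complete and $(\mathrm H_\alpha)$ holds. Then $(\mathrm P_\alpha)$ is generalized well-posed if and only if the following conditions hold:*

(i) *$S$ is compact.*

(ii) *$(\mathrm P_\alpha)$ is linked.*

(iii) *There are arbitrarily small $r>0$ for which $(\mathrm{PS}_r)$ holds.*

*Proof* Necessity follows from Lemma 1, Proposition 2 (iii) and Definition 1.

Assume (i)–(iii). The sets $N(S,r)$ for which $(\mathrm{PS}_r)$ holds form a neighborhood base of $S$. By Lemma 3, it suffices to show for each such $r$ that the set $\{x\mid d(x,S)=r\}$ misses $S(\varepsilon)$ for some $\varepsilon>0$. Suppose instead that there are $x_n\in S(n^{-2})$ with $d(x_n,S)=r$ for all $n$.

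Put $g(x):=\inf\{t\ge0\mid x\in S(t)\}\in[0,\infty]$. By Lemma 2, $\{g\le t\}=S(t)$ is closed for each $t\ge0$. Hence $g$ is lower semicontinuous, with zero set $S$. Since $g(x_n)\le\inf g+n^{-2}$, Ekeland's principle [10] gives $y_n\in M$ such that

$$g(y_n)\le n^{-2},\qquad d(x_n,y_n)\le \frac1n,\qquad g(y_n)\le g(w)+\frac1n d(w,y_n)\quad(w\in M).\tag{3}$$

For $n>1/r$ we have $y_n\notin S$, so $g(y_n)>0$.

Let $\lambda>0$ be admissible in the definition of $|\nabla F|(y_n)$. Then there is $w\ne y_n$ with $\lambda d(w,y_n)\le g(y_n)$ and $F(w)+\lambda d(w,y_n)e\le^\alpha F(y_n)$. As $y_n\in S(g(y_n))$, transitivity and translation invariance yield

$$g(w)\le g(y_n)-\lambda d(w,y_n).$$

By (3), $\lambda\le1/n$. Therefore $|\nabla F|(y_n)\le1/n$.

Now $\{y_n\}$ is a generalized minimizing sequence with $d(y_n,S)\to r$. By $(\mathrm{PS}_r)$ it has a cluster point $y$, and $d(y,S)=r$. Lemma 2 gives $y\in S$, a contradiction. □

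For smooth problems with uncertain data, condition (iii) follows from a condition on the Hessians at the solutions. Call a bounded self-adjoint operator on a Hilbert space a *Legendre operator* if it is the sum of a coercive operator and a compact operator; compare the Legendre forms in [2]. In finite dimensions every self-adjoint operator has this form.

**Corollary 2** *Let $M$ be a closed convex subset of a real Hilbert space $H$, and let $Y=\mathbb R^m$, $K=\mathbb R^m_+$, $e=(1,\dots,1)$. Let*

$$F(x)=\{f(x,\omega)\mid\omega\in\Omega\},$$

*where $\Omega$ is a nonempty compact metric space and $f:H\times\Omega\to\mathbb R^m$ is twice Fréchet differentiable in $x$, with $f$, $\nabla_xf_i$ and $\nabla_x^2f_i$ jointly norm continuous. Suppose that $\nabla_x^2f_i(z,\omega)$ is a Legendre operator for all $z\in S$, $\omega\in\Omega$ and $i$. Then $(\mathrm P_\alpha)$ is generalized well-posed if and only if $S$ is compact and the problem is linked.*

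*Proof* The map $F$ is continuous and compact-valued, so $(\mathrm H_\alpha)$ holds. By Theorem 2, it suffices to verify $(\mathrm{PS}_r)$ for small $r$ when $S$ is compact.

Continuity of the Hessians and a finite cover of $S\times\Omega$ give $c,\rho>0$ and compact operators $R_1,\dots,R_k$ such that

$$\langle\nabla_x^2f_i(x,\omega)h,h\rangle\ge c\|h\|^2-\|h\|\sum_{j=1}^k\|R_jh\|\tag{4}$$

for all $i$, $\omega$ and $h$, whenever $d(x,S)\le\rho$.

Let $0<r<\rho$, and let $x_n\in M$ satisfy $d(x_n,S)\to r$ and $|\nabla F|(x_n)\to0$. After passing to a subsequence, all $x_n$ lie in one closed ball $B$ of radius $\rho$ centered in $S$, and they converge weakly to some $x\in M\cap B$. Put $h_n:=x-x_n$. We may assume that $\|h_n\|\to\tau$, and we must show that $\tau=0$.

Suppose that $\tau>0$. Integrating (4) along $[x_n,x]$ gives

$$\langle\nabla_xf_i(x_n,\omega),h_n\rangle\le\langle\nabla_xf_i(x,\omega),h_n\rangle-c\|h_n\|^2+\|h_n\|\sum_j\|R_jh_n\|.$$

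The vectors $\nabla_xf_i(x,\omega)$ form a norm compact set, and $h_n\to0$ weakly. Hence the right-hand side tends to $-c\tau^2$ uniformly in $(i,\omega)$.

Fix $n$ so large that $0<\|h_n\|\le2\tau$ and the left-hand side is less than $-c\tau^2/2$ for all $(i,\omega)$. By continuity of the gradients and compactness of $\Omega$, for all small $t>0$ and all $(i,\omega)$,

$$f_i(x_n+th_n,\omega)+\frac{c\tau}{4}\|th_n\|\le f_i(x_n,\omega).$$

Thus $F(x_n+th_n)+\frac{c\tau}4\|th_n\|e\le^sF(x_n)$, and $x_n+th_n\in M$. It follows that $|\nabla F|(x_n)\ge c\tau/4$ for all large $n$, a contradiction. □

The assumption on the Hessians cannot be deleted. This is shown by the classical function $\sum_n x_n^2/n$ on $\ell^2$, which is convex and has a unique minimizer but is not well-posed.

## 4 Links Between Well-Posedness and the Topology of the Constraint Set

In this section we show that property (R) cannot be weakened. The data $\alpha$, $Y$, $K$ and $e$ are fixed but arbitrary. All counterexamples have the form $F_f$, so (1) applies to them.

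**Lemma 4** *Let $T_1\supset T_2\supset\cdots$ be closed sets with intersection $C\ne\emptyset$, and put*

$$f(x):=\inf_{n\geq 1}\max\{d(x,T_n),1/n\}.$$

*Then $f$ is $1$-Lipschitz and $f^{-1}(0)=C$. For $t>0$ and $m=\lceil1/t\rceil$, we have $\{f\le t\}=\{x\mid d(x,T_m)\le t\}$.*

*Proof* The function $f$ is an infimum of nonnegative $1$-Lipschitz functions. If $d(x,T_m)\le t$, then the $m$th term is at most $t$. If $d(x,T_m)>t$, then the terms with $n\ge m$ are at least $d(x,T_m)$, and the finitely many others exceed $t$. Hence $f(x)>t$. Finally, $f(x)=0$ means that $d(x,T_n)\le1/n$ for all $n$. Since the sets $T_n$ are closed and decreasing, this is equivalent to $x\in C$. □

**Theorem 3** *For every metric space $M$, the following statements are equivalent:*

(i) *$M$ has* (R).

(ii) *Every problem $(\mathrm P_\alpha)$ on $M$ that satisfies conditions* (i)–(iii) *of Theorem 1 is generalized well-posed.*

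*Proof* Theorem 1 shows that (i) implies (ii). Suppose that (2) cannot be achieved for some $T_n$, $C$ and $W$. Take $f$ from Lemma 4 and consider $F_f$. Then $S=C$ is compact, and the sets $S(\varepsilon)$, $\varepsilon>0$, are closed with intersection $S$. Each of them contains some $T_m$.

We claim that for $\varepsilon>0$, no set $A$ with $C\subset A\subset W\cap S(\varepsilon)$ is open and closed in $S(\varepsilon)$. Otherwise $A$ and $(S(\varepsilon)\setminus A)\cup(M\setminus W)$ would be disjoint closed sets. There would then be an open set $U\supset A$ whose closure misses the second set. This $U$ would satisfy $C\subset U\subset W$ and $S(\varepsilon)\cap\operatorname{bd}U=\emptyset$, which gives (2).

By the claim, Definition 4 holds with any $r>0$ such that $N(C,r)\subset W$. The claim for $A=S(\varepsilon)$ shows that $S(\varepsilon)\not\subset W$ for all $\varepsilon>0$. By Lemma 1, the problem is not generalized well-posed. □

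The problem just constructed need not have connected level sets. To obtain a converse of Theorem A itself, we need continuous functions all of whose closed sublevel sets are connected. Urysohn's construction with connected sets is not enough, because without compactness a decreasing intersection of closed connected sets may be disconnected. The following variant also makes each sublevel set the closure of an increasing union of connected sets.

**Lemma 5** *Let $M$ be locally connected, let $A\subset M$ be nonempty, closed and connected, and let $B\supset A$ be open. Then there is a continuous function $v:M\to[0,1]$ such that $v^{-1}(0)=A$, $v=1$ on $M\setminus B$, and $\{v\le t\}$ is connected for every $t\in[0,1)$.*

*Proof* Let $D_k:=\{j2^{-k}\mid j=0,\dots,2^k-1\}$ and $D:=\bigcup_{k\ge0}D_k$. We construct closed connected sets $A_q$ for $q\in D$, and open sets $B_{k,q}$ for $q\in D_k$, such that

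$$A_q\subset B_{k,q}\subset N(A_q,2^{-k}).$$

Start with $A_0:=A$ and $B_{0,0}:=B\cap N(A,1)$. Suppose that level $k$ has been constructed. Let $q\in D_k$ and $q':=q+2^{-k-1}$. Choose an open set $G$ with $A_q\subset G\subset N(A_q,2^{-k-1})$ and $\overline G\subset B_{k,q}$. Let $B_{k+1,q}$ be the component of $G$ containing $A_q$. It is open by local connectedness. Put

$$A_{q'}:=\overline{B_{k+1,q}},\qquad B_{k+1,q'}:=B_{k,q}\cap N(A_{q'},2^{-k-1}).$$

This defines level $k+1$.

We have $B_{k+1,q}\subset A_{q'}$, and both $B_{k+1,q}$ and $B_{k+1,q'}$ lie in $B_{k,q}$. By induction, $B_{k,q}\subset A_{q+2^{-k}}$ whenever $q\in D_k$ and $q+2^{-k}<1$. Hence

$$A_q\subset\operatorname{int}A_p\qquad(q,p\in D,\ q<p).\tag{5}$$

The nesting of the sets $B_{k,q}$ also gives

$$A_p\subset B_{k,q}\subset N(A_q,2^{-k})\qquad(q\in D_k,\ p\in D\cap[q,q+2^{-k})).\tag{6}$$

Define $v(x):=\inf\{q\in D\mid x\in A_q\}$, with $\inf\emptyset:=1$. By (5), the set $\{v<t\}=\bigcup_{q<t}\operatorname{int}A_q$ is open for $t\in(0,1]$, and $\{v\le t\}=\bigcap_{q>t}A_q$ is closed for $t\in[0,1)$. So $v$ is continuous. By (6) with $k=0$, it equals $1$ outside $B$.

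Fix $t\in[0,1)$. The set $E_t:=\bigcup_{q\le t}A_q$ is connected and contained in $\{v\le t\}$. Let $v(x)\le t$ and $k\geq 0$. Choose $q\in D_k$ with $q\le t<q+2^{-k}$, and then $p\in D\cap(t,q+2^{-k})$. Then $x\in A_p$, so (6) gives $d(x,E_t)<2^{-k}$. As $k$ is arbitrary, $\{v\le t\}=\overline{E_t}$, which is connected. For $t=0$ this set is $A$. □

**Theorem 4** *For a locally connected metric space $M$, the following statements are equivalent:*

(i) *$M$ has* (R).

(ii) *Every problem $(\mathrm P_\alpha)$ on $M$ that has a compact solution set and satisfies $(\mathrm H_\alpha)$ and* (CL) *is generalized well-posed.*

(iii) *If $f:M\to[0,1]$ is continuous, $f^{-1}(0)$ is nonempty and compact, and $\{f\le t\}$ is connected for all $t\in(0,1)$, then the problem with objective $F_f$ is generalized well-posed.*

*In particular, each of the three cases of Theorem A, with local compactness omitted, is true on $M$ if and only if $M$ has* (R).

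*Proof* Corollary 1 gives (i)$\Rightarrow$(ii), and (1) gives (ii)$\Rightarrow$(iii). The problems in each case of Theorem A include those in (iii) and are among those in (ii). It remains to show that (iii) fails when (R) fails. Suppose that (2) cannot be achieved for some $T_n$, $C$ and $W$.

*Step 1: nested connected open sets.* Put $G_n:=N(T_n,1/n)$. Then $\overline{G_{n+1}}\subset G_n$ and $\bigcap_nG_n=C$. For $p\in C$, let $V_n(p)$ be the component of $G_n$ containing $p$.

All components of $G_n$ are open. Therefore $\bigcup_{p\in C}V_n(p)$ is an open neighborhood of $C$ whose boundary misses $G_n$, and hence misses $T_n$. Since (2) fails, this neighborhood is not contained in $W$. Thus

$$C_n:=\{p\in C\mid V_n(p)\not\subset W\}$$

is nonempty. It is closed in $C$, because its complement is the trace on $C$ of a union of components of $G_n$. Also $C_{n+1}\subset C_n$. By compactness there is a point $p\in\bigcap_nC_n$.

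Write $V_n:=V_n(p)$. The set $\overline{V_{n+1}}$ is connected, contains $p$ and lies in $G_n$. Hence

$$\overline{V_{n+1}}\subset V_n,\qquad V_n\not\subset W,\qquad p\in\bigcap_n\overline{V_n}\subset C.\tag{7}$$

*Step 2: the objective.* Apply Lemma 5 with $A=\overline{V_{n+1}}$ and $B=V_n$ to obtain $v_n$, and put

$$f:=\sum_{n\ge1}2^{-n}v_n.$$

Then $f:M\to[0,1]$ is continuous. Its zero set is $\bigcap_n\overline{V_n}$, which by (7) is a nonempty compact subset of $W$.

Let $t\in(0,1)$, and write $t=2^{-n}(1+\tau)$ with $n\ge1$ and $\tau\in[0,1)$. We claim that

$$\{f\le t\}=\{v_n\le\tau\}.\tag{8}$$

If $v_n(x)\le\tau$, then $x\in V_n$, so $v_j(x)=0$ for $j<n$. Hence $f(x)\le2^{-n}\tau+\sum_{j>n}2^{-j}=t$. If $v_n(x)>\tau$, then $x\notin\overline{V_{n+1}}$, so $v_j(x)=1$ for $j>n$. Hence $f(x)>t$. This proves (8), and so $\{f\le t\}$ is connected.

Finally, (8) gives $\{f\le2^{-n}\}=\overline{V_{n+1}}\not\subset W$ for all $n$. By Lemma 1, the problem with objective $F_f$ is not generalized well-posed. □

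The next example shows that local connectedness is needed in Theorem 4.

*Example 3* Let $\{b_k\}$ be the standard basis of $\ell^2$, let $I_k:=\{tb_k\mid1/k\le t\le1\}$, and let $M:=\{0\}\cup\bigcup_{k\ge2}I_k$. Every closed connected subset of $M$ is compact, so statement (iii) of Theorem 4 holds. Now take $C=\{0\}$, $T_n=\{0\}\cup\bigcup_{k>n}I_k$ and $W=N(C,1/2)$. The boundary of any open set $U$ with $0\in U\subset W$ meets $I_k$ for all large $k$. Hence (R) fails.

We finish with *length spaces*, in which any two points $x,y$ are joined by curves of length arbitrarily close to $d(x,y)$. Closed convex subsets of Banach spaces are complete length spaces.

**Theorem 5** *For a complete length space $M$, the following statements are equivalent:*

(i) *Closed bounded subsets of $M$ are compact.*

(ii) *$M$ is locally compact.*

(iii) *$M$ has* (R).

(iv) *If $f:M\to[0,\infty)$ is $1$-Lipschitz and has exactly one zero and connected sublevel sets, then the problem with objective $F_f$ is generalized well-posed.*

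*Proof* The implication (i)$\Rightarrow$(ii) is clear. Proposition 1 gives (ii)$\Rightarrow$(iii), and Corollary 1 gives (iii)$\Rightarrow$(iv).

Suppose that (i) fails, and take a bounded sequence $\{x_n\}$ with no convergent subsequence. Fix $p\in M$. There are $\Lambda>0$ and $\Lambda$-Lipschitz curves $\gamma_n:[0,1]\to M$ from $p$ to $x_n$.

Every bounded sequence $\{y_n\}$ has a subsequence along which $d(y_m,y_n)$ converges as $m,n\to\infty$ with $m\ne n$. To see this, apply Ramsey's theorem successively to the finite colorings $\{m,n\}\mapsto\lfloor k\,d(y_m,y_n)\rfloor$, $k\in\mathbb N$, and diagonalize. By a further diagonal argument, we may assume that

$$\theta(t):=\lim_{m,n\to\infty,\ m\ne n}d(\gamma_m(t),\gamma_n(t))$$

exists for every rational $t\in[0,1]$. The functions under the limit are $2\Lambda$-Lipschitz in $t$. Hence the limit exists for all $t$, and $\theta$ is continuous.

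If $\theta(t)=0$, then $\{\gamma_n(t)\}$ converges, by completeness. If $\theta(t)>0$, then it has no convergent subsequence. Thus $\theta(0)=0<\theta(1)$. Let $a$ be the largest zero of $\theta$, and put $q:=\lim_n\gamma_n(a)$.

Let $P_n$ be the union of $\gamma_n([a,1])$ and a curve from $q$ to $\gamma_n(a)$ of length at most $d(q,\gamma_n(a))+1/n$. The sets

$$T_n:=\overline{\bigcup_{k\ge n}P_k}$$

are closed, connected and decreasing, and $q,x_n\in T_n$.

We claim that $\bigcap_nT_n=\{q\}$. A point $y$ of the intersection is a limit of points $y_j\in P_{k_j}$ with $k_j$ strictly increasing. If infinitely many $y_j$ lie on the added curves, then $y=q$. Otherwise we may assume that $y_j=\gamma_{k_j}(t_j)$ with $t_j\to t\in[a,1]$. Then $\gamma_{k_j}(t)\to y$, so $\theta(t)=0$. Hence $t=a$, and again $y=q$.

Let $f$ be given by Lemma 4. It is $1$-Lipschitz, and $q$ is its only zero. For $t>0$, the set $N(T_m,t)$ is connected, since each of its points is joined to $T_m$ by a curve of length less than $t$. In a length space, the closure of this set is $\{x\mid d(x,T_m)\le t\}$. By Lemma 4, all sublevel sets of $f$ are therefore connected. However, $f(x_n)\le1/n$, and $\{x_n\}$ has no convergent subsequence. So (iv) fails. □

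*Remark 3* The equivalence of (i) and (ii) is part of the classical Hopf–Rinow theorem. In [19, Example 4], local compactness of the space and compactness of the solution set fail together. Theorem 5 separates the two hypotheses. On every complete length space that is not locally compact, the conclusion of Theorem A fails for a Lipschitz scalar problem with a unique solution and connected level sets. In particular, condition (iii) of Theorem 2 cannot be omitted on any such space.
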